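# Pay-Your-Bid Allocation on Polyhedra without Knowledge of Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of a divisible resource when each user submits one number and pays it, and the provider knows nothing about the users' utilities. The feasible set is any compact, convex, downward-closed set. Our bounds depend on its width $N$, which is at most the number of users and, for a packing polyhedron, at most the number of constraints.

For all strictly increasing, differentiable, concave utilities, we give a deterministic rule that has a pure Nash equilibrium and loses at most a factor
$$2^{O(\sqrt{\log\log N\,\log\log\log N})}=(\log N)^{o(1)}$$
of the maximum social welfare at every such equilibrium. Kelly's mechanism has no comparable guarantee with scalar bids. The weighted proportional allocation mechanism obtains a constant factor, but requires a provider who knows the utilities, and a restricted class of utilities.

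We also determine the cost in revenue of not knowing the utilities. For linear utilities, the best worst-case ratio to third-degree price discrimination with one user excluded is $(1+o(1))\ln N$, among rules that are concave and strictly increasing in a user's own bid. Our welfare rule is within a factor $(\log N)^{o(1)}$ of this limit.

## 1 Introduction

Proportional allocation offers a user a very simple contract: she names an amount of money, pays it, and receives a share of the resource. On a single link, every Nash equilibrium achieves at least $3/4$ of the maximum social welfare (Johari and Tsitsiklis [10]). The same holds on a network if users bid separately for every link. In Kelly's original mechanism [12], however, a user submits a single bid for her whole route. Hajek and Yang [8] showed that equilibria may then fail to exist, and that their efficiency can be arbitrarily close to zero.

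Nguyen and Vojnović [17] recovered a guarantee for single bids on general polyhedra by price discrimination. Their weighted proportional allocation gives user $i$ the amount
$$x_i=\frac{w_i}{\sum_j w_j}\,C_i ,$$
where $w_i$ is her bid and $C_i$ is a weight chosen by a revenue-maximizing provider. For linear utilities, the efficiency is at least 46%, and the revenue is at least half that of third-degree price discrimination with one user excluded. But the provider computes the weights from the utility functions, and feasibility is guaranteed only at the resulting equilibrium. Doing without this information is the direction that [17] leaves open.

We ask how much the information is worth. The answer is that it is worth a logarithmic factor for revenue, and less than any power of that factor for welfare.

**The Mechanism.** We keep the contract of [12, 17] and let the weights be functions $C_i(\vec w)$ of the bids. Equivalently, the provider commits to a rule $\vec x(\vec w)$ that depends only on the resource and is feasible for all bids. As in the single-link study of Sanghavi and Hajek [19], a user's allocation must be increasing and concave in her own bid.

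The difficulty is free riding. A user's allocation may be pinned down by the bids of others, so that it hardly responds to her own. She then bids far below her value, and Kelly's mechanism mistakes her for a user of low value. Our rule detects such users in virtual markets formed from samples of the other bids. It multiplies their bids in further virtual markets, and turns the resulting prices into a concave allocation curve for each user.

**Applications.** The model covers bandwidth sharing over fixed routes, jobs that need several data center resources in fixed proportions, and click-through rates in sponsored search with free disposal. In each case, a user's message is one number, whatever the structure of the system.

**Summary of Results.** Equilibrium means pure Nash equilibrium throughout. Utilities are non-negative, strictly increasing, differentiable and concave.

- There is a rule whose equilibria exist and have efficiency at least $(\log N)^{-o(1)}$ (Theorem 2). This is our main result. No further condition on utilities, such as the $\delta$-utility condition of [17], is needed.
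- For linear utilities, a simple rule earns a fraction $1/((1+o(1))\ln N)$ of the revenue benchmark of [17]. No concave, strictly increasing rule does asymptotically better in the worst case (Theorem 1). The guarantee extends, with a factor 2, to utilities for which $zU'(z)$ is non-decreasing.
- For the latter utilities, the rule of Theorem 2 also earns a fraction $(\log N)^{-1-o(1)}$ of the benchmark.
- The welfare bound persists when users buy from several providers, each running the rule (Theorem 3).

We do not obtain constant efficiency. The welfare bound is asymptotic and has large constants, and we do not claim that the rule is computable in polynomial time.

**Outline of the paper.** Section 2 gives the model. Section 3 treats revenue, Section 4 social welfare, and Section 5 multiple providers. Section 6 discusses related work, and Section 7 concludes. Three auxiliary proofs are in the Appendix.

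## 2 Notation and Assumptions

There are $n\ge2$ users. The feasible set $\mathcal P\subset\mathbb R^n_+$ is compact, convex and downward closed, and allows each user a positive allocation. We choose units so that each user's largest feasible allocation is 1. Thus $\mathcal P$ contains the unit vectors and $(1/n,\dots,1/n)$. The *width* of $\mathcal P$ is
$$N=\max_{\vec y\in\mathcal P}\sum_i y_i\in[1,n].$$
Suppose $\mathcal P=\{\vec y\ge0:A\vec y\le\vec 1\}$ with $A\ge0$. Then every column of $A$ has largest entry 1, and summing the constraints shows that $N$ is at most their number.

Each utility $U_i:[0,\infty)\to[0,\infty)$ is continuous, concave, strictly increasing, and differentiable on $(0,\infty)$. The revenue is $R=\sum_jw_j$, and $R_{-i}=R-w_i$. We write $\log$ for $\log_2$.

### 2.1 Price Anticipating Users

Given a rule $\vec x:\mathbb R_+^n\to\mathcal P$, user $i$ chooses $w_i\ge0$ to maximize $U_i(x_i(\vec w))-w_i$.

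**Definition 1** *A rule is* admissible *if it is continuous on $(0,\infty)^n$ and, whenever the other bids are positive, $x_i$ is concave and strictly increasing in $w_i\in[0,\infty)$.*

Under an admissible rule, every positive bid vector is an equilibrium for some linear utilities: give each user a marginal utility equal to the reciprocal of the right derivative of $x_i$ in $w_i$. Hence no positive bid vector can be set aside to encode extra messages.

Both of our rules give nothing to a user who bids zero, and give 1 to a user who is the only positive bidder. In all other cases they have the form
$$x_i(\vec w)=F_i(\vec w)+\gamma\sqrt{w_i/R}.\tag{1}$$
Here $\gamma>0$ is a constant, and $F_i\ge0$ is concave and non-decreasing in $w_i>0$ and continuous on $(0,\infty)^n$. A feasible rule of this form is admissible.

Write $x_i^+$ and $x_i^-$ for the right and left derivatives in $w_i$. At an equilibrium, put $v_i=U_i'(x_i)$.

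**Proposition 1** *A feasible rule of the form (1) has an equilibrium. At every equilibrium all bids are positive, and*
$$v_ix_i^+\le1\le v_ix_i^-\quad\text{for all } i.\tag{2}$$

The proof is in Appendix A.1. The next lemma is the standard reduction to linear utilities [10].

**Lemma 1** *Let $K\ge1$. If $\sum_iv_iy_i\le K\sum_iv_ix_i$, then $\sum_iU_i(y_i)\le K\sum_iU_i(x_i)$.*

*Proof.* Sum the inequalities $U_i(y_i)\le U_i(x_i)+v_i(y_i-x_i)$, and use $v_ix_i\le U_i(x_i)$. ∎

### 2.2 Proportionally Fair Markets

Given budgets $\vec\beta\ge0$, let $\vec\xi(\vec\beta)$ maximize $\sum_{i:\beta_i>0}\beta_i\ln y_i$ over $\mathcal P$, with $\xi_i=0$ when $\beta_i=0$. This is Kelly's allocation. The *price* of user $i$ is $p_i=\beta_i/\xi_i$, or $0$ if $\beta_i=0$. The following standard facts are proved in Appendix A.2.

**Lemma 2** *We have $\sum_ip_iy_i\le\sum_i\beta_i$ for all $\vec y\in\mathcal P$, and in particular $p_i\le\sum_j\beta_j$. Both $\xi_i$ and $p_i$ are non-decreasing in $\beta_i$ and continuous on $(0,\infty)^n$.*

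## 3 Revenue

The benchmark of [17] is the revenue of third-degree price discrimination after excluding the user whose exclusion hurts most:
$$R^*_{n-1}=\min_j\ \sup_{\vec y\in\mathcal P}\ \sum_{i\ne j}U_i'(y_i)y_i .$$
Terms with $y_i=0$ count as zero.

For $\varepsilon\in(0,1)$, let $\Lambda=\ln(1+3N/\varepsilon)$ and consider the rule
$$x_i(\vec w)=\frac{1-\varepsilon}{\Lambda}\int_0^{\min\{w_i,2R_{-i}\}}\frac{ds}{p_i(s,\vec w_{-i})+\varepsilon R_{-i}/N}+\frac\varepsilon n\sqrt{\frac{w_i}R}.\tag{3}$$
In Kelly's mechanism, $p_i$ is the average price that user $i$ pays. Rule (3) uses it to set her marginal price.

**Theorem 1** *Let $K=\frac{1+\varepsilon}{1-\varepsilon}\Lambda$.*

*(i) Rule (3) is feasible and admissible. At every equilibrium, $R\ge R^*_{n-1}/K$ if the utilities are linear, and $R\ge R^*_{n-1}/(2K)$ if every $zU_i'(z)$ is non-decreasing.*

*(ii) Let $\mathcal P=[0,1]^n$, so that $N=n$. For every admissible rule, there are linear utilities and an equilibrium with $R\le(1+o(1))R^*_{n-1}/\ln N$.*

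**Comments.** Taking $\varepsilon=1/\ln(8N)$ gives $K=(1+o(1))\ln N$, so the two bounds match for linear utilities. A fully informed provider loses only a factor 2 [17].

*Proof.* (i) Let $\bar s=\min\{w_i,2R_{-i}\}$ and $z=\xi_i(\bar s,\vec w_{-i})$. By Lemma 2, we have $z\le\xi_i(\vec w)$, $\bar s/z\le3R_{-i}$, and $p_i(s,\vec w_{-i})\ge s/z$ for $s\le\bar s$. So the integral in (3) is at most
$$z\ln\Big(1+\frac{\bar sN}{z\varepsilon R_{-i}}\Big)\le\Lambda\,\xi_i(\vec w).$$
Hence $x_i\le(1-\varepsilon)\xi_i+\varepsilon/n$, and the rule is feasible. The integrand is non-increasing in $s$, so the rule has the form (1). Continuity follows by dominated convergence.

At an equilibrium, let $j$ be a highest bidder. Every $i\ne j$ has $w_i<2R_{-i}$, so (2) gives $v_i\le\frac{\Lambda}{1-\varepsilon}(p_i(\vec w)+\varepsilon R/N)$. By Lemma 2,
$$\sum_{i\ne j}v_iy_i\le KR\quad\text{for all }\vec y\in\mathcal P.\tag{4}$$
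This proves the linear case. If $zU_i'(z)$ is non-decreasing, then $U_i'(y_i)y_i\le v_i\max\{x_i,y_i\}$. Applying (4) to both $\vec x$ and $\vec y$ gives $R^*_{n-1}\le2KR$.

(ii) Fix $\eta\in(0,1)$, and put $\theta=1+\eta$, $J=\lfloor\ln n/\ln\theta\rfloor$ and $T=n/\eta$. Draw the bids independently, with $\Pr(w_i=\theta^j)=c\,\theta^{-j}$ for $j=1,\dots,J$. The normalizing constant satisfies $c\ge\eta$, and $\mathbb E R=ncJ$. For each outcome, take linear utilities with slopes $v_i=1/x_i^+(\vec w)$, so that $\vec w$ is an equilibrium.

Fix $\vec w_{-i}$, and let $\sigma_j=x_i^+(\theta^j,\vec w_{-i})$. Concavity and $x_i\le1$ give $\sum_j\sigma_j(\theta^j-\theta^{j-1})\le1$. Therefore
$$\sum_j(\sigma_j+1/T)\theta^j\le\theta/\eta+\theta=\theta^2/\eta .$$
By the Cauchy–Schwarz inequality,
$$\mathbb E[\min\{v_i,T\}\mid\vec w_{-i}]\ge\sum_j\frac{c}{(\sigma_j+1/T)\theta^j}\ge\frac{cJ^2\eta}{\theta^2}.$$
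Since $R^*_{n-1}\ge\sum_i\min\{v_i,T\}-T$, we obtain
$$\frac{\mathbb ER^*_{n-1}}{\mathbb ER}\ge\frac{J\eta}{\theta^2}-\frac1{\eta^2J}\ge\frac{\ln n-1}{(1+\eta)^2}-\frac1{\eta^2J}.$$
Some outcome attains at least this ratio. Let $\eta\to0$ slowly as $n\to\infty$. ∎

## 4 Social Welfare

The efficiency of an allocation is its social welfare divided by the maximum social welfare over $\mathcal P$.

For an integer $\ell\ge8$, put $\lambda=2^\ell$ and $d=6\ell$. Let $r$ be the least positive integer with $\lambda^r\ge\log(2N)$, and put $L=\lambda^r$. We fix the least $\ell\ge 8$ for which $2d^r\le\lambda$. Since $r\le1+\log\log(2N)/\ell$, as $N\to\infty$ we have
$$\lambda=2^{O(\sqrt{\log\log N\,\log\log\log N})}.$$
Also $r\le\ell$, so $\log L\le\ell^2$. We will use
$$\lambda\ge256,\qquad\log(2N)\le L\le\lambda\log(2N),\qquad2L^2\le2^\lambda.\tag{5}$$

**Theorem 2** *For every $\mathcal P$ as in Section 2, there is an admissible rule, depending only on $\mathcal P$, with the following properties.*

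*(i) For all utilities as in Section 2, an equilibrium exists, and every equilibrium has efficiency at least $\lambda^{-12}=(\log N)^{-o(1)}$.*

*(ii) If every $zU_i'(z)$ is non-decreasing, then every equilibrium has $R\ge R^*_{n-1}/(\lambda^9\log(2N))$.*

**Comments.** By Theorem 1(ii), the maximum welfare can exceed the revenue by a factor of about $\ln N$, even with one user excluded. So (i) cannot be proved by charging the maximum welfare to the payments. The rule has to identify users whose surplus is large compared with their bids.

To see how, look at the integral in (3). It gains a constant fraction of $\xi_i$ each time the bid doubles while $\xi_i$ stays flat. This can happen about $\log N$ times, which forces the division by $\Lambda$. We instead let a user with a flat allocation enter further markets with a multiplied budget. This raises either her price or her allocation, and both make the integral easier to supply.

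There are two obstacles. First, one user's bid affects the multipliers of the others, which destroys the monotonicity in Lemma 2. We therefore compute multipliers from samples. Second, a rare sample may give a user a very large multiplier that her actual surplus does not justify. We therefore require many independent samples to approve each increase.

### 4.1 A Tree of Virtual Markets

The following random experiment serves only to define expectations. The rule itself is deterministic.

Suppose at least two bids are positive, and ignore users who bid zero. A *scale* is an integer $k$, standing for the bid $2^k$. Let $k_i=\lfloor\log w_i\rfloor$.

Take the complete $d$-ary tree of height $r$, which has at most $\lambda$ nodes. Leaves have level 0 and the root has level $r$. Put $W_t=\lambda^{t+1}$. For each node $\nu$ and user $i$, make two random choices, all of them independent:

- User $i$ is *sampled* at $\nu$ with probability $1/\lambda$.
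- Her rounded scale $\kappa_i^\nu$ is $k_i+1$ with probability $w_i2^{-k_i}-1$, and $k_i$ otherwise.

A user is *eligible* at $\nu$ if she is sampled at no proper descendant of $\nu$. She is *active* at $\nu$ if she is eligible and sampled there. Working upwards from the leaves, define the following for each node $\nu$ of level $t$, each user $i$ eligible at $\nu$, and every scale $k$.

1. **Budget.** Let $\beta_i^\nu(k)=2^k\mu_i^\nu(k)$. The multiplier $\mu_i^\nu(k)$ is the minimum of $\lambda^t$ and all numbers $\lambda^{t'}2^{|k-k'|}$ such that a proper descendant of level $t'$ raises an alarm for $i$ at scale $k'$. Call $\nu$ *full* at $k$ if $\mu_i^\nu(k)=\lambda^t$.

2. **Market.** In the market of $\nu$, each active user $j$ has budget $\beta_j^\nu(\kappa_j^\nu)$, and the other users have budget zero. Let $X_i^\nu(k)$ and $p_i^\nu(k)$ be the allocation and price of $i$ when her budget in this market is replaced by $\beta_i^\nu(k)$.

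3. **Extremes.** Let $Y_i^\nu(k)$ be the largest value of $X_i^{\nu'}(k)$ over the subtree of $\nu$, including $\nu$. Let $Z_i^\nu(k)$ be the smallest value over the leaves of that subtree.

4. **Alarm.** Node $\nu$ raises an alarm for $i$ at $k$ if
$$Y_i^\nu(k+W_t)\ge\min\{2Y_i^\nu(k-W_t),\ LZ_i^\nu(k-W_t)\}.\tag{6}$$

Multipliers lie in $[1,L]$ and change by a factor of at most 2 between consecutive scales. Hence $\beta_i^\nu(k)\le\beta_i^\nu(k+1)\le4\beta_i^\nu(k)$. By Lemma 2, the functions $X,p,Y,Z$ are non-decreasing in $k$. At a leaf the budget is $2^k$, so there we also have $X_i^\nu(k+1)\le2X_i^\nu(k)$.

Now run the experiment with user $i$ *never sampled*, and define
$$H_{i,k}=\mathbb E\sum_\nu X_i^\nu(k),\qquad B_{i,k}=\mathbb E\sum_\nu\beta_i^\nu(k),\qquad Q_{i,k}=\mathbb E\sum_\nu p_i^\nu(k).$$
These are her virtual allocation, budget and price. They depend only on $\vec w_{-i}$ and are non-decreasing in $k$. We drop the index $i$ when the user is fixed.

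The other budgets in any market sum to at most $2LR_{-i}$. Therefore
$$2^k\le B_k\le\lambda L2^k,\qquad B_{k+1}\le4B_k,\qquad Q_k\le B_k+2\lambda LR_{-i}.\tag{7}$$

### 4.2 Three Estimates

The first estimate is the only one that involves all users at once.

**Lemma 3** *The vector $(H_{i,k_i})_i$ lies in $3\lambda^2\mathcal P$. For every $\vec y\in\mathcal P$,*
$$\sum_iQ_{i,k_i}y_i\le3\sum_iB_{i,k_i+1}.$$

*Proof.* User $i$ is active at $\nu$ with probability between $1/(3\lambda)$ and $1/\lambda$, because $(1-1/\lambda)^{\lambda-1}\ge1/3$. On this event she is absent from every market below $\nu$, so she affects no other user's budget at $\nu$. Conditionally on the event, her functions $\beta_i^\nu,X_i^\nu,p_i^\nu$ therefore have the same law as in the experiment without her.

Since $\kappa_i^\nu\in\{k_i,k_i+1\}$, her expected allocation summed over all markets is at least $H_{i,k_i}/(3\lambda)$. Likewise, her expected total price is at least $Q_{i,k_i}/(3\lambda)$, and her expected total budget is at most $B_{i,k_i+1}/\lambda$.

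The sum of the market allocations lies in $\lambda\mathcal P$, which gives the first claim. For the second, sum the inequality of Lemma 2 over the markets and take expectations. ∎

The second estimate says that the virtual allocation suffices to supply a user at the virtual prices. Put $\varphi=R_{-i}/N$ and $s^*=2LR_{-i}$.

**Lemma 4** *If $2^m\le s^*$, then*
$$\sum_{k\le m}\frac{2^k}{Q_k+\varphi}\le\lambda^3H_m .$$

*Proof.* Fix an outcome of the experiment without $i$. Let $a_k=2^k/(\varphi+\sum_\nu p^\nu(k))$, and write $\bar Y$ for $Y$ at the root. By Jensen's inequality, and since $\mathbb E\bar Y(m)\le H_m$, it suffices to prove $\sum_{k\le m}a_k\le\lambda^3\bar Y(m)$.

Call $k$ *light* if $a_k\le4\bar Y(k)/L$, and put $a=4\bar Y(m)/L$. Lemma 2, applied at a leaf, gives $2^m/\bar Y(m)\le2^m+2R_{-i}\le4LR_{-i}$. Thus $2^m/(a\varphi)\le NL^2$, and the light scales contribute at most
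$$\sum_{k\le m}\min\{a,2^k/\varphi\}\le a\,(3+\log(NL^2))\le 2La=8\bar Y(m).$$

Suppose $k$ is not light. Then the root is not full at $k$. Take a node of lowest level that is not full at $k$. Its multiplier is determined by an alarm of a proper descendant $\nu$, of level $t$ say, at a scale within $\log L\le W_t$ of $k$. By the choice of level, $\nu$ is full at $k$, so
$$a_k\le Y^\nu(k)/\lambda^t.$$
Charge $k$ to $\nu$. Writing $W=W_t$ and dropping the superscript, (6) and monotonicity give one of two cases:

- (a) $Y(k+2W)\ge2Y(k-2W)$.
- (b) Case (a) fails, and $Y(k+2W)\ge LZ(k-2W)$.

In case (b), $Z(k-2W)<2Y(k)/L$. Also $Z(k)\ge a_k>4Y(k)/L$, since some leaf has price $2^k/Z(k)$ and $k$ is not light.

For a power of two $q$, the scales with $Y(k)\in[q,2q)$ form an interval. Case (a) can hold only within $2W$ of an end of this interval, hence for at most $4W$ of its scales. Case (b) requires $Z(k-2W)<4q/L<Z(k)$, which holds for at most $2W$ scales.

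Summing over $q\le Y(m)$, the scales charged to $\nu$ contribute at most
$$\sum_q6W\cdot\frac{2q}{\lambda^t}\le24\lambda\bar Y(m).$$
There are at most $\lambda$ nodes, and $8+24\lambda^2\le\lambda^3$. ∎

The third estimate is the main step. We want the true value $v_ix_i$ of a user to be comparable with her virtual budget $B_k$. By (2), her allocation must then grow by a relative amount of only about $2^k/B_k$ per scale. Accordingly, define
$$e_k=\min\Big\{1,\frac{\lambda^32^k}{B_k}\Big\},\qquad g_k=\min_{m\le k}\Big(H_m+\frac1n\Big)\prod_{j=m}^{k-1}(1+e_j).$$
The minimum is attained, since $e_j\ge1/L$. We have
$$1/n\le g_k\le H_k+1/n,\qquad g_k\le g_{k+1}\le(1+e_k)g_k.\tag{8}$$
Despite its limited growth, $g_k$ keeps up with the quantity that the virtual budget buys.

**Lemma 5** *For every $k$, we have $B_k/Q_k\le\lambda^4g_k$.*

*Proof.* Fix $m$. For $k\ge m$, put
$$G_k=8\,(H_m+1/n)\prod_{j=m}^{k-1}(1+e_j).$$
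Since $\lambda\ge256$, it suffices to prove $B_k/Q_k\le32\lambda^3G_k$ for all $k\ge m$.

Nodes of the same level have independent and identically distributed subtrees. Write $Y^t,Z^t$ for the functions at a node of level $t$, and $X$ for the allocation at a leaf. Markov's inequality gives
$$\Pr(Y^t(m)\ge G_m)\le1/8\quad\text{for every }t.\tag{9}$$

For $t<r$, call scale $k$ *$t$-noisy* if, with probability at least $1/8$, a node of level $t$ raises an alarm at $k$ or is not full at $k$. By convention, every scale is $r$-noisy.

*Step 1: noise limits budgets.* We claim that if $k$ is $t$-noisy, then
$$B_k\le\lambda^{t+2}2^k,\quad\text{and hence}\quad e_k\ge\min\{1,\lambda^{1-t}\}.\tag{10}$$
Nodes of level at most $t$ have multiplier at most $\lambda^t$. A node of level $u>t$ has a larger multiplier only if all its $d^{u-t}$ descendants of level $t$ are full and raise no alarm at $k$. This has probability at most
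$$(7/8)^{d^{u-t}}\le(7/8)^{d(u-t)}\le\lambda^{t-u}.$$
So every node has expected multiplier at most $2\lambda^t$. Summing over the nodes proves (10).

*Step 2: visible changes make $G$ grow.* Let $m\le j<j'$ and $D=j'-j$. Call $[j,j']$ *visible from level $t$* if, for every $u$ with $t\le u<r$,
$$\Pr\big(Y^u(j')\ge\min\{2Y^u(j),LZ^u(j)\}\big)\ge1/8.$$
In that case, by (6) and monotonicity, all scales in $[j,j']$ are $u$-noisy whenever $t\le u\le r$ and $W_u\ge D$. This has two consequences.

- If $t=1$ and $D\le W_1$, then $G_{j'}=2^DG_j$, by (10).
- If $D>W_t$, then $G_{j'}\ge2^\lambda G_j$.

To prove the second, let $u$ be the least level with $W_u\ge D$, or $u=r$ if there is none. Then $u\ge\max\{t,1\}$, we have $D>W_{u-1}=\lambda^u$, and all scales in $[j,j']$ are $u$-noisy. Since $\log(1+z)\ge z$ on $[0,1]$, (10) gives $\log(G_{j'}/G_j)\ge D\lambda^{1-u}\ge\lambda$.

*Step 3: a rough lower bound on $G$.* Let $M_k$ be the smallest median of $X(k)$. Then $0<M_k\le M_{k+1}\le2M_k$. We claim that
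$$G_k\ge M_k/L\quad\text{for all }k\ge m.\tag{11}$$
By (9), $G_m\ge M_m$. Suppose $G_j\ge M_j$, and let $j'$ be the first later scale with $M_{j'}\ge LM_j$. Then (11) holds on $[j,j')$, or on $[j,\infty)$ if there is no such scale. So it suffices to show $G_{j'}\ge M_{j'}$.

A node of level $u\ge1$ has two independent leaves. With probability at least $1/4$, the first has $X(j')\ge M_{j'}$ and the second has $X(j)\le M_j$. Hence $[j,j']$ is visible from level 1. By Step 2 and (5), $G_{j'}\ge\min\{2^D,2L\}G_j$. On the other hand, $M_{j'}\le\min\{2^D,2L\}M_j$. This proves (11).

*Step 4: a sharp lower bound at scales that are not noisy.* We claim that if $k\ge m$ is not $t$-noisy, then
$$\Pr(Y^t(k)\le4G_k)\ge1/4.\tag{12}$$
Suppose not. Since $Y$ is a maximum over a subtree,
$$\Pr(Y^u(k)>4G_k)>3/4\quad\text{for all }u\ge t.\tag{13}$$
Put $k'=k-W_t$. With probability greater than $5/8$, a node of level $t$ has $Y^t(k)>4G_k$ and raises no alarm at $k$. On this event,
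$$Y^t(k')>2G_k\quad\text{and}\quad Z^t(k')>4G_k/L .$$
The first inequality and (9) force $k'>m$. The second forces $M_{k'}>G_k/L$.

Let $j$ be the largest scale in $[m,k')$ with $M_j\le G_k/L$, or $j=m$ if there is none. In either case $M_{j+1}>G_k/L$, so (11) gives $G_j>G_k/(2L^2)$.

The interval $[j,k]$ is visible from level $t$. Indeed, if $M_j\le G_k/L$, then $LZ^u(j)\le G_k$ with probability at least $1/2$. Otherwise $j=m$, and by (9), $Y^u(j)\le G_k$ with probability at least $7/8$. Either event meets the event in (13) with probability at least $1/4$.

Since $k-j>W_t$, Step 2 and (5) give
$$G_k\ge2^\lambda G_j>2^\lambda G_k/(2L^2)\ge G_k,$$
a contradiction. This proves (12).

*Step 5: conclusion.* Let $k\ge m$, and let $t$ be the least level for which $k$ is $t$-noisy.

Suppose $t\ge1$. Then $k$ is not $(t-1)$-noisy. By (12), with probability at least $1/8$, a node of level $t-1$ is full at $k$ and has allocation at most $4G_k$. Hence $Q_k\ge\lambda^{t-1}2^k/(32G_k)$. With (10), this gives $B_k/Q_k\le32\lambda^3G_k$.

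Suppose $t=0$. We claim that $\Pr(X(k)\le8G_k)\ge1/4$. Let $j$ be the last scale in $[m,k]$ that is not 0-noisy. Then $G_k\ge2^{k-j-1}G_j$ by (10), while $X(k)\le2^{k-j}X(j)$. So the claim follows from (12) at $j$. If there is no such $j$, then $G_k=2^{k-m}G_m$, and the claim follows from (9). Hence $Q_k\ge2^k/(32G_k)$, and (10) gives $B_k/Q_k\le32\lambda^2G_k$. ∎

### 4.3 The Allocation Rule

For user $i$, let $f$ be the least concave function on $(0,\infty)$ with $f(2^k)\ge g_k$ for all $k$. Also define
$$\psi(s)=\int_0^{\min\{s,s^*\}}\frac{dz}{Q_{\lfloor\log z\rfloor}+\varphi}.$$
Both curves depend only on $\vec w_{-i}$. The rule is
$$x_i(\vec w)=\lambda^{-6}\Big(f(w_i)+\psi(w_i)+\frac1{nL}\sqrt{\frac{w_i}R}\Big).\tag{14}$$
The curve $\psi$ keeps the user's marginal price low. The curve $f$ gives her enough allocation to justify her virtual budget. Its properties follow from (8) and are proved in Appendix A.3.

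**Lemma 6** *The function $f$ is non-decreasing, and $f(w_i)$ is continuous in $\vec w\in(0,\infty)^n$. For $s\in[2^k,2^{k+1})$, we have $g_k\le f(s)\le3g_k$, and the right derivative of $f$ at $s$ is at most $8\lambda^3g_k/B_k$.*

### 4.4 Proof of Theorem 2

*Feasibility and existence.* Lemmas 4 and 6, with (8), give
$$\lambda^6x_i\le(\lambda^3+3)H_{i,k_i}+4/n.$$
Since $3\lambda^2(\lambda^3+3)+4\le\lambda^6$, Lemma 3 shows that $\vec x\in\mathcal P$.

The curve $\psi$ is concave because $Q_k$ is non-decreasing. Each $Q_k$ is continuous in positive $\vec w_{-i}$ (Appendix A.3), so $\psi(w_i)$ is continuous in $\vec w$ by dominated convergence. Thus (14) has the form (1), and Proposition 1 applies.

*True values cover virtual budgets.* For $s\in[2^k,2^{k+1})$, Lemma 5 bounds the right derivative of $\psi$ by $1/Q_k\le\lambda^4g_k/B_k$. By (7) and (8), the last term in the bracket of (14) has derivative at most $1/(nL2^k)\le\lambda g_k/B_k$. Adding Lemma 6,
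$$\lambda^6x_i^+(s,\vec w_{-i})\le2\lambda^4g_k/B_k.$$

Now fix an equilibrium, and let $k=k_i$. The left derivative at $w_i$ is at most the right derivative at $2^{k-1}$. Since $B_{k+1}\le16B_{k-1}$, we get $\lambda^6x_i^-\le32\lambda^4g_k/B_{k+1}$. Also $\lambda^6x_i\ge g_k$. By (2),
$$v_ix_i\ge\frac{x_i}{x_i^-}\ge\frac{B_{i,k_i+1}}{\lambda^5}.\tag{15}$$

*Virtual prices cover marginal utilities.* Let $S=\{i:w_i<2LR_{-i}\}$, which omits at most one user. For $i\in S$, the slope of $\psi$ and (2) give $v_i\le\lambda^6(Q_{i,k_i}+R/N)$. Note that $R\le\sum_iB_{i,k_i+1}$. By Lemma 3 and (15), every $\vec y\in\mathcal P$ satisfies
$$\sum_{i\in S}v_iy_i\le4\lambda^6\sum_iB_{i,k_i+1}\le4\lambda^{11}\sum_iv_ix_i.\tag{16}$$

*A dominant user.* If $i\notin S$ and $k=k_i$, then $2^k>LR_{-i}$, so (7) gives $Q_k\le3\lambda B_k$. By Lemma 5, $g_k\ge1/(3\lambda^5)$, and hence $x_i\ge1/(3\lambda^{11})$. Therefore $v_iy_i\le v_i\le3\lambda^{11}v_ix_i$.

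Together with (16), this gives $\sum_iv_iy_i\le7\lambda^{11}\sum_iv_ix_i$. Part (i) follows from Lemma 1.

*Revenue.* By (7), $B_{i,k_i+1}\le2\lambda Lw_i$. The first inequality in (16) therefore yields (4) with $K=8\lambda^7L$. As in the proof of Theorem 1, we get $R^*_{n-1}\le16\lambda^7LR$. By (5), this is at most $\lambda^9\log(2N)R$. ∎

## 5 Multiple Providers

Suppose there are finitely many providers. Provider $a$ has a feasible set $\mathcal P^a$ as in Section 2, and commits to rule (14) for that set, with parameter $\lambda_a$. Each user submits one bid to each provider and pays all her bids. As in [17], her utility is $U_i(\sum_ax_i^a)$, where allocations are now measured in common units. Unlike in [17], the providers are not strategic.

**Theorem 3** *For utilities as in Section 2, this game has an equilibrium, and every equilibrium has efficiency at least $(\max_a\lambda_a)^{-12}$.*

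**Comments.** The bound depends on the largest width of a single provider, and not on the number of providers.

*Proof.* A user's payoff is concave in her vector of bids. The proof of Proposition 1 applies to each coordinate, using the largest possible total allocation to bound utilities from above and marginal utilities from below. Hence equilibria exist and have positive bids. They satisfy (2) at every provider, with $v_i=U_i'(\sum_ax_i^a)$.

The derivation of $\sum_iv_iy_i\le\lambda^{12}\sum_iv_ix_i$ in Section 4.4 used only positivity of the bids and (2). Both (2) and this inequality are invariant under changes of units. So the inequality holds at each provider. Sum over the providers and apply Lemma 1. ∎

## 6 Discussion and Related Work

The closest work is that of Nguyen and Vojnović [17], from which we take the polyhedral model, the use of price discrimination with single bids, and the revenue benchmark. Their guarantees are constant factors, but require complete information and, for welfare, $\delta$-utilities. They suggest learning the weights over repeated rounds. Our rules use one round of bids, and users fully anticipate the effect of their bids on the weights.

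Constant efficiency without knowledge of utilities was known when some part of the contract is relaxed. With one bid per constraint, see Johari and Tsitsiklis [10], Nguyen and Tardos [16], and Christodoulou, Sgouritsa and Tang [4]. Nguyen and Tardos also bound revenue when each user has identical competitors. Richer messages allow full implementation of the optimum (Sinha and Anastasopoulos [20]). With scalar messages and Vickrey–Clarke–Groves payments, Yang and Hajek [21] and Johari and Tsitsiklis [11] obtain efficient equilibria, but a user's payment then depends on the messages of others.

For a single link, Sanghavi and Hajek [19] showed that price discrimination improves pay-your-bid efficiency to $7/8$ for two users. Caragiannis, Fotakis and Skoulakis [3] approach full efficiency with a uniform price and a different payment rule, and list general polytopes as a direction for future work.

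Pay-your-bid mechanisms for packing problems have also been built from greedy algorithms (Lucier and Borodin [13]) and from relax-and-round algorithms (Dütting, Kesselheim and Tardos [5]). Such analyses charge the optimum to payments and users' payoffs, as in the revenue covering of Hartline, Hoy and Taggart [9]. They extend to Bayesian equilibria, which we do not treat. To our knowledge, no earlier prior-free rule in which users pay their scalar bids loses less than every power of $\log N$ on general polyhedra. For comparison, another well-studied form of simplicity, the clock auction, costs a factor $\Theta(\log n/\log\log n)$ under downward-closed constraints, even with randomization (Afshinmehr et al. [1]).

Logarithmic approximations of welfare with the best player excluded are known for revenue in combinatorial auctions with unrestricted messages (Micali and Valiant [14]). Mirrokni, Muthukrishnan and Nadav [15] studied prior-free revenue of quasi-proportional rules for one item.

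Several of our tools have precedents. Random sampling, and lower bounds from equal-revenue distributions, are standard in competitive auctions (Goldberg et al. [7]). Eden et al. [6] use sampling to restore monotonicity when values depend on the signals of others, and this is its role in Lemma 3. Amplifying the contributions of free riders is the idea behind quadratic funding (Buterin, Hitzig and Weyl [2]). There the public goods are given in advance, whereas here free riding has to be detected from the bids and the constraints.

## 7 Conclusion

A provider who knows only its own constraints can ask each user for a single payment and lose a factor of only $(\log N)^{o(1)}$ in welfare at every pure Nash equilibrium. For revenue with linear utilities, a worst-case factor of $(1+o(1))\ln N$ is achievable, and is unavoidable for admissible rules.

Whether an admissible rule can achieve constant efficiency on all polyhedra remains open. We know of no lower bound on the welfare loss that grows with $N$. It would also be valuable to match Theorem 2 with an efficiently computable rule.

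## Appendix

### A.1 Proof of Proposition 1

Let $u=\min_iU_i'(1)$, which is positive. If all bids are zero, any user gains by making a small bid. If $w_i=0<R_{-i}$, a bid $s$ gains at least $u\gamma\sqrt{s/(s+R_{-i})}-s$, which is positive for small $s$. So equilibrium bids are positive, and (2) is the first-order condition.

For existence, restrict bids to $[\epsilon,\bar w]$, where $0<\epsilon<1$ and $\bar w>1+\max_iU_i(1)$. A game with compact convex strategy sets and continuous payoffs, each concave in the player's own strategy, has a pure equilibrium [18]. Take such an equilibrium of the restricted game.

No user bids $\bar w$, since bidding $\epsilon$ is better. Hence
$$1\ge v_ix_i^+\ge\frac{u\gamma R_{-i}}{2\sqrt{w_i}\,R^{3/2}}.$$
A lowest bidder has $R_{-i}\ge R/2$, so her bid is at least $(u\gamma)^2/(16n\bar w)$. This bound does not depend on $\epsilon$. For small $\epsilon$, all bids are therefore interior, and by concavity they are optimal among all positive bids. A zero bid yields no more than the limit of small positive bids. So the bids form an equilibrium of the unrestricted game. ∎

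### A.2 Proof of Lemma 2

The optimality condition is $\sum_ip_i(y_i-\xi_i)\le0$ for all $\vec y\in\mathcal P$, which is the first claim. Taking a unit vector gives $p_i\le\sum_j\beta_j$. For positive budgets the maximizer is unique and locally bounded away from zero, so it is continuous.

Fix the other budgets. Let $\Phi(z)$ be the maximum of $\sum_{j\ne i:\beta_j>0}\beta_j\ln y_j$ over $\vec y\in\mathcal P$ with $y_i=z$. The function $\Phi$ is concave, and $\xi_i$ maximizes $\beta_i\ln z+\Phi(z)$. Adding the optimality inequalities for two budgets $\beta_i<\beta_i'$ gives $(\beta_i'-\beta_i)(\ln\xi_i'-\ln\xi_i)\ge0$, so $\xi_i'\ge\xi_i$.

Moreover, $-p_i$ is a supergradient of $\Phi$ at $\xi_i$. If $\xi_i'>\xi_i$, concavity gives $p_i'\ge p_i$. If $\xi_i'=\xi_i$, the same inequality is immediate. ∎

### A.3 Proof of Lemma 6

*Values.* The sequence $g_k$ lies in $[1/n,\lambda+1]$, so $f$ exists and is positive. A positive concave function on $(0,\infty)$ is non-decreasing, and thus $f(s)\ge g_k$ for $s\ge2^k$. By (8), the affine function $g_k(1+s/2^k)$ lies above all the points $(2^j,g_j)$. Hence $f(s)\le3g_k$ for $s\le2^{k+1}$.

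*Slopes.* Let $\rho=\sup_{j\ge k}(g_{j+1}-g_j)/2^j$. The right derivative of $f$ at $2^k$ is at most $\rho$. Otherwise, continuing $f$ from $2^k$ with slope $\rho$ would give a concave majorant that is smaller somewhere.

Put $b_j=2^j/e_j=\max\{2^j,B_j/\lambda^3\}$, which is non-decreasing. For $h\ge k$ we have $e_h\le\min\{1,2^h/b_k\}$. The factors $1+e_h$ with $h\ge k$ and $2^h<b_k$ have product at most $\exp(2)<8$, and each later factor is at most 2. So for $j\ge k$, (8) gives
$$g_j\le8g_k\max\{1,2^j/b_k\}\le8g_kb_j/b_k.$$
Therefore $\rho\le\sup_{j\ge k}g_j/b_j\le8g_k/b_k\le8\lambda^3g_k/B_k$. By concavity, the same bound holds at every $s\ge2^k$.

*Continuity.* Let $\vec w_{-i}$ range over a compact set of positive bids. The experiment then has finitely many possible outcomes, whose probabilities are continuous in $\vec w_{-i}$. All budgets, allocations and prices are functions of the outcome alone. So each $Q_k$ is continuous. The quantities $H_k$ and $B_k/2^k$ are expectations of uniformly bounded variables, so they are continuous uniformly in $k$. The same holds for $e_k$.

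In the definition of $g_k$, only scales $m$ with $(1+1/L)^{k-m}\le n(\lambda+1)$ can attain the minimum. Hence $g_k$ is also continuous uniformly in $k$. Changing all the $g_k$ by at most $\epsilon$ changes $f$ by at most $\epsilon$. Finally, $f$ is continuous in $s>0$ because it is concave. ∎
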